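# GLT sequences on domains moving with an incompressible flow: a universal long-time spectral distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matrices obtained when a uniform grid of step $1/n$ is transported by an incompressible flow and the Laplacian is discretized on the Voronoi–Delaunay mesh of the moved nodes. At each fixed time they form an unbounded GLT sequence. We identify a long-time limit of their spectral distribution which depends neither on the flow nor on the domain, and which comes from the Haar measure on the space of lattices.

For time-periodic flows with analytic period map, on any region of finite volume in dimension two or three, this limit is attained in probability with respect to the initial lattice if and only if the deformation gradient diverges in measure. For planar periodic flows that are smooth up to the boundary, it is attained by the Cartesian grid itself on the chaotic set and on sheared KAM curves, under a curvature condition which is automatic for analytic data on bounded regions. For steady sheared flows with curved closed or periodic streamlines, including Stokes water waves, the law holds for $1\ll t\ll n^{1/3}$ and is replaced by a different law when $t^3/n$ has a positive finite limit.

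**Keywords:** GLT theory, moving domains, spectral distribution of matrix-sequences, Delaunay meshes, space of lattices, water waves.

## 1. Introduction

Lagrangian methods are a standard way of discretizing a PDE on a moving domain. The nodes travel with the fluid and, since a fixed connectivity soon becomes tangled, the mesh is rebuilt at each time as the Delaunay triangulation or the Voronoi tessellation of the current nodes (see [13] for free-surface flows and [19] for astrophysical ones).

The asymptotic spectra of discretization matrices are described by the theory of Generalized Locally Toeplitz (GLT) sequences [10]. Mapped finite element meshes with fixed connectivity were treated in [6], general bounded domains in [4], and approximations by matrices of different sizes in [2]. Recently, Adriani and Schiavoni-Piazza [1] constructed the algebra of unbounded GLT sequences on open sets of finite measure. Their motivation, which returns in their open problem (d), is to follow the spectral information in time on a moving domain, with water waves as the main example.

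These results describe one configuration at a time. Here we determine, for Lagrangian meshes, what the motion does to the spectrum in the long run.

Throughout, $d\in\{2,3\}$ and $\Omega\subset\mathbb R^d$ is open, with $0<|\Omega|<\infty$ and $|\partial\Omega|=0$. Let $\mathcal L$ be the space of lattices of covolume one, and $\mathfrak m$ its $\mathrm{SL}_d(\mathbb R)$-invariant probability measure. For $L\in\mathcal L$, set
$$\Theta_n^L=\{p\in L/n:\ p+(-1/n,1/n)^d\subset\Omega\}.$$
For $L=\mathbb Z^d$ this is the grid of [1], and we drop the superscript.

Given volume-preserving diffeomorphisms $\varphi_t$, let $A^L_{n,t}$ be the Voronoi finite volume Laplacian of the set $n\varphi_t(\Theta_n^L)$, defined in Section 2.1. For $d=2$ it is, away from the boundary, the $P_1$ stiffness matrix of the Delaunay triangulation. The nodes are transported exactly and are never added or removed.

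For fixed $t$, the eigenvalue distribution of $A^L_{n,t}$ has a limit $\nu_t^L$ as $n\to\infty$ (Theorem 3.2). If $\nu_\Lambda$ denotes the spectral distribution of the Voronoi Laplacian of an infinite lattice $\Lambda$, we define the *universal law*
$$\nu_*=\int_{\mathcal L}\nu_\Lambda\,d\mathfrak m(\Lambda).$$
In the plane, $\nu_*$ has an explicit symbol on an unbounded domain of area $\pi$, and $\nu_*(\lambda,\infty)\sim 6/(\pi\lambda)$ as $\lambda\to\infty$ (Proposition 2.3). By contrast, the initial five-point spectrum lies in $[0,8]$.

A *periodic flow* on an open set $D\supset\Omega$ is a family of diffeomorphisms $\varphi_t:D\to\varphi_t(D)$, $t\ge0$, with $D\varphi_t(x)$ jointly continuous, such that
$$\varphi_0=\mathrm{id},\qquad \det D\varphi_t=1,\qquad \varphi_1(D)=D,\qquad \varphi_{t+1}=\varphi_t\circ\varphi_1 .$$
We write $\varphi=\varphi_1$. The moving domain is $\varphi_t(\Omega)$. Rigid motions do not change the matrices, so periodicity in a translating or rotating frame is enough.

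Our first result requires no knowledge of the type of dynamics.

**Theorem 1.1.** *Consider a periodic flow with $|D|<\infty$ and $\varphi$ real analytic on $D$, and let $t_i\to\infty$. The following are equivalent:*

*(i) $\|D\varphi_{t_i}\|\to\infty$ in measure on $\Omega$;*

*(ii) for every $f\in C_c(\mathbb R)$, the function $L\mapsto\int f\,d\nu^L_{t_i}$ tends to $\int f\,d\nu_*$ in $\mathfrak m$-measure.*

Thus, after an arbitrarily small absolutely continuous random distortion of the initial lattice, stretching alone forces the universal law. In dimension three, the distortion cannot be omitted (Example 7.3). In the plane we can omit it for both chaotic and quasi-periodic motion, and we can let $t$ grow with $n$.

We call a planar periodic flow *regular* if there is a group $\Gamma$, trivial or generated by one translation, with two properties. First, $D$ is $\Gamma$-invariant and $D/\Gamma$ is bounded. Second, the flow is generated by a $C^\infty$ velocity field on $\mathbb R^2$ which is $1$-periodic in time, $\Gamma$-periodic in space, and compactly supported modulo $\Gamma$. For such a flow we consider two sets.

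- The *chaotic set* $\mathcal P$ consists of the points of $D$ where $\chi(x)=\lim_m m^{-1}\log\|D\varphi^m(x)\|$ is positive.
- The *twist set* $\mathcal T$ consists of the points $x$ with $\sup_m\|D\varphi^m(x)\|=\infty$ that lie on a smooth embedded curve $\gamma:\mathbb R/\mathbb Z\to D/\Gamma$ satisfying $\varphi(\gamma(\vartheta))=\gamma(\vartheta+\alpha)$ for a Diophantine $\alpha$.

**Theorem 1.2.** *Consider a regular planar flow. Assume that almost every $x\in\Omega$ belongs to $\mathcal P\cup\mathcal T$, and that the stable curve, respectively the invariant curve, through $x$ has nonzero curvature at $x$. Then $\nu_t\to\nu_*$ weakly as $t\to\infty$.*

*Moreover, the eigenvalue distribution of $A_{n,t_n}$ tends to $\nu_*$ whenever*
$$t_n\to\infty,\qquad \frac{t_n^3}{n}\to0,\qquad \limsup_{n}\frac{3\chi(x)\,t_n}{\log n}<1\quad\text{for a.e. }x\in\Omega\cap\mathcal P.$$

*The curvature assumption holds automatically on $\mathcal P$ if $\varphi$ is analytic near $\overline D$, and on analytic invariant curves other than straight lines.*

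The exponent $1/3$ in the condition $t_n=o(n^{1/3})$ is sharp. Let $P_\sigma(v_1,v_2)=(v_1+\sigma v_2^2,\,v_2)$.

**Theorem 1.3.** *Consider a regular planar flow with steady velocity $\mathbf u$. Assume that almost every $x\in\Omega$ lies on a streamline which is closed modulo $\Gamma$, has curvature $K(x)\neq0$ at $x$, and satisfies $T'\ne0$. Here $T$ is the period, as a function of the stream function.*

*If $t_n^3/n\to c\in(0,\infty)$, the eigenvalue distribution of $A_{n,t_n}$ tends to the spectral law, in the sense of Lemma 2.1, of the random set $P_\sigma(\Lambda)$, where*
$$\sigma=\frac c2\,|K(x)|\Big(|\mathbf u(x)|\,|\mathbf u(y)|\,\frac{|T'|}{T}\Big)^3 .$$
*Here $x$ is uniform in $\Omega$, $y$ is uniform in time on the streamline of $x$, and $\Lambda$ is independent with law $\mathfrak m$. This limit gives mass $o(1/\lambda)$ to $(\lambda,\infty)$, and so differs from $\nu_*$.*

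Several ingredients are borrowed. The link between reduced lattice bases and Delaunay stencils appears in [9]. Guihéneuf [11] studies a grid through its images under the derivatives of a conservative map, for the different problem of round-off. The description of lattice points in thin regions by random lattices comes from [7, 15], and Lemma 5.1 is a variant of their equidistribution arguments. The main new steps are a rigidity property of analytic maps (Proposition 4.1), the equidistribution of the deformed grid along stable and invariant curves, and the analysis of the critical time scale.

Section 2 collects the preliminaries, and Section 3 computes the symbol at a fixed time. Sections 4, 5 and 6 prove the three theorems. Section 7 applies them, in particular to water waves, and Section 8 lists open problems.

## 2. Notation and preliminaries

### 2.1. Voronoi matrices and their spectral distribution

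Let $X\subset\mathbb R^d$ be locally finite, with Voronoi cells $V_x$. Set
$$w_{xy}=\frac{\mathcal H^{d-1}(V_x\cap V_y)}{|x-y|},\qquad \deg x=\sum_{y\neq x}w_{xy},$$
with $\deg x=\infty$ if $V_x$ is unbounded. The symmetric matrix $A(X)$ has entries $A_{xx}=\deg x$ and $A_{xy}=-w_{xy}$ on the nodes with bounded cells. All other rows and columns are zero. The eigenvalue distribution of a finite matrix is the normalized counting measure of its eigenvalues.

We write $X_n\to X$ for vague convergence of the counting measures. We call $X$ *admissible* if $0\in X$ and all its cells are bounded.

Fix a continuous $\zeta:[0,\infty]\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. For $M>0$ put
$$A^M_{xy}=\zeta(\deg x/M)\,\zeta(\deg y/M)\,A_{xy}.$$
The absolute row sums give $\|A^M\|\le4M$. Let $\nu_X^M$ be the spectral measure of $A^M$ at the node $0$. The next lemma is a version of the usual principle that local convergence implies spectral convergence.

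**Lemma 2.1.** *Let $Y_n$ be finite sets, and let $y_n$ be uniform in $Y_n$. Suppose that $Y_n-y_n$ converges in law to an admissible random set $X$. Then the eigenvalue distribution of $A(Y_n)$ converges to the probability measure $\nu[X]=\lim_{M\to\infty}\mathbb E\,\nu_X^M$, which we call the spectral law of $X$. Moreover,*
$$\nu[X](\lambda,\infty)\le\mathbb P(\deg 0\ge\lambda/2).\tag{2.1}$$

*Proof.* The weights are continuous at admissible sets. Indeed, a bounded cell stays in a fixed ball under small perturbations, so only finitely many bisecting hyperplanes matter. These hyperplanes are distinct, so the area of each face converges by dominated convergence.

Each moment of $\nu_X^M$ involves finitely many weights, hence $\nu^M_X$ is weakly continuous at admissible sets. The eigenvalue distribution of $A^M(Y_n)$ equals $\mathbb E\,\nu^M_{Y_n-y_n}$, and therefore tends to $\mathbb E\,\nu^M_X$.

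The rank of $A(Y_n)-A^M(Y_n)$ is at most twice the number of nodes of degree larger than $M$. The two distribution functions therefore differ asymptotically by at most $2\mathbb P(\deg0\ge M)$. Letting $M\to\infty$ proves the convergence.

Finally, the principal submatrix on the nodes of degree at most $\lambda/2$ has norm at most $\lambda$. Interlacing gives (2.1). ∎

### 2.2. The space of lattices and the universal law

We use four classical facts.

- **(L1)** [17] The $\mathfrak m$-mean number of nonzero lattice points in a Borel set $B$ is $|B|$.
- **(L2)** [12] If $F\in L^2(\mathfrak m)$ is real with mean zero, then $\int F(g\Lambda)F(\Lambda)\,d\mathfrak m\to0$ as $\|g\|\to\infty$ in $\mathrm{SL}_d(\mathbb R)$.
- **(L3)** [8], [15, Section 5] Let $d=2$, let $\Delta(a)=\operatorname{diag}(a,1/a)$, and let $R_\theta$ be the rotation by $\theta$. For every $L\in\mathcal L$, every bounded interval $J$ and every $F\in C_c(\mathcal L)$,
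$$\int_JF(\Delta(a)R_\theta L)\,d\theta\to|J|\int F\,d\mathfrak m\qquad(a\to0).$$
- **(L4)** [3] For $d=2$, the $\mathfrak m$-probability that a lattice misses a Borel set $B$ is at most $C/|B|$.

For a lattice $\Lambda$, the operator $A(\Lambda)$ is a convolution. The measure $\nu_\Lambda$ is the distribution of its symbol
$$\kappa_\Lambda(\xi)=\sum_{v\in\Lambda\setminus0}w_{0v}(1-\cos\xi\cdot v)$$
over the dual torus. It depends continuously on $\Lambda$, and for a random lattice $\nu[\Lambda]=\mathbb E\,\nu_\Lambda$. We write $\deg\Lambda$ for the common degree of the nodes, and $\ell(\Lambda)$ for the length of a shortest nonzero vector.

**Lemma 2.2.** *We have $2/(d\ell^2)\le\deg\Lambda\le2d/\ell^2$. The measure $\nu_\Lambda$ is supported in $[0,2\deg\Lambda]$, and gives mass at least $1/3$ to $(\frac12\deg\Lambda,\infty)$.*

*Proof.* Decomposing $V_0$ into pyramids gives $\sum w_{0v}|v|^2=2d$, whence the upper bound. The cell has volume one and lies in a slab of width $\ell$, so its surface area $\sum w_{0v}|v|$ is at least $2/\ell$. The Cauchy–Schwarz inequality gives the lower bound. The last assertions follow because $0\le\kappa_\Lambda\le2\deg\Lambda$ and $\kappa_\Lambda$ has mean $\deg\Lambda$. ∎

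**Proposition 2.3.** *Let $d=2$, and let*
$$\mathcal D=\{y\in(0,1)\times(0,\infty):\ y_1(1-y_1)y_2^2<1\},$$
*a domain of area $\pi$. Then $\nu_*$ is the distribution over $\mathcal D\times[-\pi,\pi]^2$ of*
$$\kappa_*(y,\theta)=4w_1\sin^2\frac{\theta_1}2+4w_2\sin^2\frac{\theta_2}2+4w_3\sin^2\frac{\theta_1+\theta_2}2,$$
*where $w_1=y_1y_2$, $w_2=(1-y_1)y_2$ and $w_3=1/y_2-y_1(1-y_1)y_2$. In particular, $\nu_*(\lambda,\infty)\sim6/(\pi\lambda)$.*

*Proof.* In the plane the weights are invariant under similarities. The triangle with vertices $0$, $1$ and $z=y_1+i/y_2$ is acute exactly when $y\in\mathcal D$. It is then a Delaunay triangle of $\mathbb Z+z\mathbb Z$, and the weight of each edge is the cotangent of the opposite angle. These cotangents are $w_1,w_2,w_3$.

The corresponding points $z$ fill an ideal triangle made of six fundamental domains of the extended modular group, and the hyperbolic area element is $dy_1dy_2$. This proves the formula.

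The three weights have the same law, and $\mathbb P(w_3>w)\sim1/(\pi w)$. Since $w_1w_2+w_2w_3+w_3w_1=1$, at most one of them exceeds $1$. The mean of $4\sin^2(\theta/2)$ is $2$, so dominated convergence gives $\lambda\,\nu_*(\lambda,\infty)\to3\cdot2/\pi$. ∎

### 2.3. Stable curves

The period map of a regular planar flow can be viewed as a smooth diffeomorphism of a flat torus which preserves the area restricted to $D/\Gamma$. We use the following results of Pesin theory.

- **(P1)** [5], [16, Sections 5–6] For almost every $x\in\mathcal P$, the stable set $W^s(x)$ is a smooth connected immersed curve, transverse at $x$ to the unstable curve $W^u(x)$. For every $\varepsilon>0$ and every compact unit-speed arc $\gamma\subset W^s(x)$ through $x$, there is $C$ such that, for all $i,j\ge0$,
$$\|D\varphi^j(\varphi^ix)\|\le Ce^{\chi j+\varepsilon(i+j)},\qquad |(\varphi^j\circ\gamma)'|\le Ce^{-(\chi-\varepsilon)j},$$
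and the curvature of $\varphi^j\circ\gamma$ is at most $Ce^{\varepsilon j}$. At the point $x$, the speed $|(\varphi^j\circ\gamma)'|$ equals $e^{-\chi j+o(j)}$. Local stable curves are analytic if $\varphi$ is analytic near $\overline D$.
- **(P2)** [5] On $\mathcal P$, the conditional measures of area along stable curves, and along unstable curves, are absolutely continuous with respect to length.
- **(P3)** [14, Theorem B] A measurable function that is constant on stable sets agrees almost everywhere with one that is constant on unstable sets.

Almost every orbit returns infinitely often to a compact subset of $D/\Gamma$. Hence $W^s(x)\subset D/\Gamma$ for almost every $x\in\mathcal P$, and in the analytic case the whole curve $W^s(x)$ is analytic.

## 3. The GLT symbol of a transported grid

We have $\#\Theta_n^L/n^d\to|\Omega|$. Inside a ball $B_R$, the corresponding statement follows from $|\partial\Omega|=0$. The cubes attached to the nodes have bounded overlap, so there are at most $C_Ln^d|\Omega\setminus B_{R-2}|$ nodes outside $B_R$.

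Let $\Phi_n$ be $C^1$ diffeomorphisms defined on $\Omega$, with $\det D\Phi_n=1$. For $x\in\Omega$, let $x_n$ be a nearest point of $L/n$, and put
$$g_n=D\Phi_n(x),\qquad \Psi_n(v)=n\big[\Phi_n(x_n+g_n^{-1}v/n)-\Phi_n(x_n)\big].\tag{3.1}$$
The map $\Psi_n$ sends the points of the linearized grid $g_nL$ to the true nodes.

**Lemma 3.1.** *Assume that, for almost every $x$, we have $\|g_n^{-1}\|/n\to0$ and $\Psi_n-Q_n\to0$ locally uniformly. Here either $Q_n=\mathrm{id}$, or $d=2$ and $Q_n=k_nP_{\sigma_n}k_n^{-1}$ with a rotation $k_n$.*

*Suppose that, for $x$ uniform in $\Omega$, the pair $(Q_n,g_nL)$ converges in law to $(Q,\Lambda)$. Then the eigenvalue distribution of $A(n\Phi_n(\Theta_n^L))$ tends to $\nu[Q(\Lambda)]$.*

*Proof.* The preimage under $Q$ of any half-space contains arbitrarily large balls. Thus $Q(\Lambda)$ meets every half-space, and is admissible.

The law of $x_n$ is within $o(1)$, in total variation, of the uniform law on $\Theta_n^L$. By Lemma 2.1, it suffices to show that
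$$X_n=n\big(\Phi_n(\Theta_n^L)-\Phi_n(x_n)\big)$$
converges in law to $Q(\Lambda)$. By the continuous mapping argument, we may assume that $\Psi_n\to Q$ locally uniformly and $g_nL\to\Lambda$.

Given a compact set $C$, choose an open ball $B$ with $C\subset Q(B)$. By the Brouwer degree, $C\subset\Psi_n(B)$ for large $n$. All points of $L/n$ in $x_n+g_n^{-1}B/n$ are eventually nodes. Since $\Phi_n$ is injective,
$$X_n\cap C=\Psi_n(g_nL\cap B)\cap C .$$
Hence $X_n\to Q(\Lambda)$. ∎

**Theorem 3.2.** *For fixed $t$, the eigenvalue distribution of $A^L_{n,t}$ tends to*
$$\nu_t^L=\frac1{|\Omega|}\int_\Omega\nu_{D\varphi_t(x)L}\,dx.\tag{3.2}$$
*For $L=\mathbb Z^d$, the sequence $\{A_{n,t}\}_n$, indexed by the initial nodes, is an unbounded GLT sequence over $\Omega$ with symbol*
$$\kappa_t(x,\theta)=\sum_{k\in\mathbb Z^d\setminus0}w_k(D\varphi_t(x))\,(1-\cos k\cdot\theta),$$
*where $w_k(g)$ is the weight between $0$ and $gk$ in the lattice $g\mathbb Z^d$.*

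*Proof.* With $\Phi_n=\varphi_t$, we have $\Psi_n\to\mathrm{id}$, uniformly for $x$ in compact subsets of $\Omega$. Lemma 3.1 gives (3.2).

Let $U\Subset\Omega$ be open with null boundary. By compactness and continuity of the weights, the rows of the nodes $p\in U$ involve a fixed finite set of offsets $k$, with weights $w_k(D\varphi_t(p))+o(1)$ uniformly. Up to a matrix of norm $o(1)$, the restriction to $U$ is therefore a finite sum of products of diagonal sampling and Toeplitz matrices. So it is a reduced GLT sequence with symbol $\kappa_t$.

The restrictions to an exhaustion by such sets form a generalized approximating class of sequences, because the proportion of discarded rows and columns tends to $|\Omega\setminus U|/|\Omega|$. This is the definition of an unbounded GLT sequence in [1]. ∎

**Remark 3.3.** The proof of Lemma 3.1 shows that, for every $R$, all but $o(n^d)$ nodes are farther than $R/n$ from the boundary of the moved domain. A symmetric change of $o(n^d)$ rows and columns does not affect any limit. Our convention at the boundary can thus be replaced by, for example, Dirichlet or Neumann conditions.

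## 4. Analytic flows on domains of finite measure

Stretching alone could fail to randomize the mesh if it were the same on a large part of the domain, as it is for a linear map of a torus. The next result excludes this.

**Proposition 4.1.** *Let $d\in\{2,3\}$, let $D\subset\mathbb R^d$ be open with $|D|<\infty$, and let $\varphi$ be an analytic diffeomorphism of $D$ with $\det D\varphi=1$. Suppose that integers $m_i\ge0$, matrices $G_i\in\mathrm{SL}_d(\mathbb R)$ and measurable sets $S_i\subset D$ satisfy*
$$\inf_i|S_i|>0,\qquad \sup_i\,\sup_{x\in S_i}\|D\varphi^{m_i}(x)G_i^{-1}\|<\infty .$$
*Then the sequence $G_i$ is bounded.*

*Proof.* Suppose that $\|G_i\|\to\infty$. We pass to subsequences freely. We also shrink the sets $S_i$, keeping their measures bounded below. Since $\varphi$ preserves volume, this allows us to assume that any given almost everywhere finite function, composed with any given sequence of iterates of $\varphi$, is bounded on $S_i$ uniformly in $i$.

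**Step 1.** We find an algebra on which conjugation by $G_i$ is bounded.

We may assume that all $S_i$ lie in one component $D'$ of $D$. Among sufficiently many preimages $\varphi^{-j}S_i$, two overlap in a set whose measure is bounded below. So there is a fixed $j\ge1$ with $\inf_i|S_i\cap\varphi^{-j}S_i|>0$. In particular, $f=\varphi^j$ maps $D'$ onto itself.

With $g_i=D\varphi^{m_i}$, the chain rule gives
$$g_i(fx)\,Df(x)=Df(\varphi^{m_i}x)\,g_i(x).$$
Hence $G_i\,Df(x)\,G_i^{-1}$ is uniformly bounded on subsets of $D'$ of measure at least some $\delta>0$.

Let $\mathcal V$ be the linear span of the matrices $Df(x)$, $x\in D'$. For a nonzero linear functional $\mu$ on $\mathcal V$, the analytic function $\mu(Df)$ vanishes only on a null set. By compactness of the unit sphere of functionals, there is $c>0$ such that
$$\big|\{x\in D':|\mu(Df(x))|\le c\|\mu\|\}\big|<\delta\qquad\text{for all }\mu\neq0 .$$
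Applying this to the entries of $h\mapsto G_ihG_i^{-1}$, we find that these maps are bounded on $\mathcal V$. If $\mathcal B$ is the unital algebra generated by $\mathcal V$, it follows that
$$\sup_i\|G_ihG_i^{-1}\|<\infty\qquad\text{for every }h\in\mathcal B.\tag{4.1}$$

After shrinking $S_i$, we can round $m_i$ down to a multiple of $j$ and replace $G_i$ by $g_i(x_i)$ for some $x_i\in S_i$. This multiplies $G_i$ on the left by bounded matrices of determinant one, and so preserves (4.1). We may therefore assume that $G_i\in\mathcal B$.

**Step 2.** The algebra $\mathcal B$ preserves a complete flag.

Let $M=\lim G_i/\|G_i\|$ and $M'=\lim G_i^{-1}/\|G_i^{-1}\|$. Both are nonzero and singular. By (4.1), for each $h\in\mathcal B$ there is $h'$ with
$$Mh=h'M,\qquad hM'=M'h'.$$
So $\ker M$ and $\operatorname{im}M'$ are $\mathcal B$-invariant. This settles the case $d=2$.

Let $d=3$, and suppose that there is no invariant complete flag. Choose a proper nonzero invariant subspace $E$. Then $E$ and $\mathbb R^3/E$ are both irreducible.

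The map $f$ permutes the components of the sections $(x+E)\cap D'$, which we call leaves. Its Jacobian on $\mathbb R^3/E$ is constant along each leaf. Since $\det Df=1$, so is its Jacobian on $E$. If $V(x)$ is the volume of the leaf through $x$, then $0<V<\infty$ almost everywhere by Fubini's theorem, and
$$\big|\det Df^p(x)|_E\big|=V(f^px)/V(x).$$
Consequently, the determinants of $G_i$ on $E$ and on $\mathbb R^3/E$ are bounded above and below in modulus.

If $G_i$ were unbounded on one of these two spaces, the kernel of its normalized limit there would be a proper nonzero invariant subspace. So the two diagonal blocks of $G_i$ are bounded, and so are their inverses. Thus $M$ and $M'$ consist of the off-diagonal block alone, which has rank one. Then $\operatorname{im}M'\subset E\subset\ker M$ exhibits an invariant line inside an invariant plane, a contradiction.

**Step 3.** A power of $f$ is the identity on $D'$.

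In suitable linear coordinates, $Df$ is upper triangular. After replacing $f$ by $f^2$, its diagonal entries are positive. Suppose that $f$ preserves the coordinates $x_{k+1},\dots,x_d$, an empty assumption for $k=d$. We show that a power of $f$ also preserves $x_k$.

Call a path in $D'$ *ascending* if $x_{k+1},\dots,x_d$ are constant along it and $\dot x_k>0$. The map $f$ sends ascending paths to ascending paths. Take a ball $B\subset D'$ and $p\ge1$ such that the open set $B'=B\cap f^{-p}B$ is nonempty.

Suppose that $x\in B'$ and $x_k(f^px)\ne x_k(x)$. The segment from $x$ to $f^px$, or its reverse, is ascending. Its images under the powers of $f^p$ show that $i\mapsto x_k(f^{ip}x)$ is strictly monotone. So $x$ is not recurrent for $f^p$.

By Poincaré recurrence, $x_k\circ f^p=x_k$ almost everywhere on $B'$, and hence on $D'$ by analyticity. Descending induction on $k$ proves the claim.

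There are now only finitely many different functions $g_i$ on $D'$. They are uniformly bounded on the shrunken sets $S_i$, which contradicts $\|G_i\|\to\infty$. ∎

*Proof of Theorem 1.1.* Put $g_i=D\varphi_{t_i}$, and assume (i). We claim that
$$\|g_i(x)g_i(x')^{-1}\|\to\infty\quad\text{in measure on }\Omega\times\Omega.\tag{4.2}$$
Otherwise, along a subsequence, Fubini's theorem gives points $x_i'$ and sets $S_i\subset\Omega$ of measure bounded below on which $g_i(x)g_i(x_i')^{-1}$ is uniformly bounded.

Write $t_i=m_i+r_i$ with $0\le r_i<1$. After shrinking $S_i$, the factor $D\varphi_{r_i}(\varphi^{m_i}x)$ is bounded there. Proposition 4.1 shows that $g_i(x_i')$ is bounded. Then $g_i$ is bounded on $S_i$, contrary to (i). This proves (4.2).

For real $f\in C_c(\mathbb R)$, let $F(\Lambda)=\int f\,d\nu_\Lambda-\int f\,d\nu_*$. By (3.2) and the invariance of $\mathfrak m$,
$$\int_{\mathcal L}\Big|\int f\,d(\nu^L_{t_i}-\nu_*)\Big|^2d\mathfrak m(L)=\frac1{|\Omega|^2}\iint_{\Omega\times\Omega}\int_{\mathcal L}F\big(g_i(x)g_i(x')^{-1}\Lambda\big)F(\Lambda)\,d\mathfrak m\,dx\,dx'.$$
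This tends to zero by (4.2) and (L2), which proves (ii).

If (i) fails, then along a subsequence $\|g_i\|\le R$ on sets of measure at least $\delta|\Omega|$. Choose $\lambda$ with $\nu_*(\lambda,\infty)<\delta/6$. By Lemma 2.2, every $L$ with $\ell(L)$ small enough satisfies $\nu^L_{t_i}(2\lambda,\infty)\ge\delta/3$ along this subsequence. Such lattices have positive measure, so (ii) fails. ∎

## 5. The Cartesian grid in the plane

From now on $d=2$ and the flow is regular. We write $t=m+r$, with $m$ an integer and $0\le r<1$, and we set $U(b)=\begin{pmatrix}1&b\\0&1\end{pmatrix}$.

### 5.1. Expanding curves of lattices

**Lemma 5.1.** *Let $J$ be a compact interval, and let $g_t(s)=E_t(s)\,G_t\,C_t(s)$ for $s\in J$, with factors in $\mathrm{SL}_2(\mathbb R)$. Assume the following as $t\to\infty$:*

*(a) the family $E_t$ is bounded and equicontinuous;*

*(b) $\|G_t\|\to\infty$ and $|G_te_1|/\|G_t\|\to0$;*

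*(c) $C_t\to C$ in $C^1(J)$, and the direction of $C(s)^{-1}e_1$ has nonvanishing derivative.*

*Let $F\in C_c(\mathcal L)$ and $\rho\in L^1(J)$, and let $f_t:J\to\mathbb R$ be bounded and equicontinuous. Then*
$$\int_J\Big(F(g_t(s)\mathbb Z^2)-\int F\,d\mathfrak m\Big)f_t(s)\rho(s)\,ds\to0 .$$

*Proof.* By (b), $G_t=k_t\Delta(a_t)k_t'$ with rotations $k_t$ and $k_t'$, where $a_t\to0$ and $k_t'\to I$. Write $k_t'C_t(s)=B_t(s)R_{\theta_t(s)}$, with $B_t$ upper triangular with positive diagonal. By (c), $\theta_t\to\theta$ in $C^1$, and $\theta'$ does not vanish.

Conjugation by $\Delta(a_t)$ multiplies the off-diagonal entry of $B_t$ by $a_t^2$. Hence
$$g_t(s)=\widetilde E_t(s)\,\Delta(a_t)R_{\theta_t(s)},$$
with $\widetilde E_t$ bounded and equicontinuous. Along a subsequence of any given sequence, $\widetilde E_t$ and $f_t$ converge uniformly.

Since $F$ is uniformly continuous, we may subdivide $J$ and replace $\widetilde E_t$, $f_t$ and $\rho$ by constants on each piece, with an arbitrarily small error. After the change of variable $\theta=\theta_t(s)$, the assertion follows from (L3) and the invariance of $\mathfrak m$. ∎

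### 5.2. The chaotic set

**Lemma 5.2.** *Let $x\in\mathcal P$ and $\gamma\subset W^s(x)$ be as in (P1).*

*(i) On every compact subarc where the curvature of $\gamma$ does not vanish, $D\varphi_t(\gamma(s))$ satisfies the assumptions of Lemma 5.1.*

*(ii) Let $\Phi_n=\varphi_{t_n}$, with $\limsup 3\chi(x)t_n/\log n<1$. Then, in (3.1), $\|g_n^{-1}\|/n\to0$ and $\Psi_n\to\mathrm{id}$ locally uniformly.*

*Proof.* We regard $\varphi_t$ as a composition of $m+1$ steps, the first $m$ equal to $\varphi$ and the last equal to $\varphi_r$. Their first and second derivatives are uniformly bounded.

(i) Fix $\varepsilon<\chi/6$, and let $\gamma(s_0)=x$. Let $\gamma_j$ be the image of $\gamma$ after $j$ steps, let $a_j=|\gamma_j'|$, and let $k_j$ be the rotation sending $e_1$ to $\gamma_j'/a_j$. In the frames $k_j$ and $k_{j+1}$, the derivative of the next step is $U(b_j)\Delta(a_{j+1}/a_j)$.

The quantities $b_j$ and $\log(a_{j+1}/a_j)$ are functions of the point and the unit tangent of $\gamma_j$, with uniformly bounded $C^1$ norms. By (P1), their derivatives in $s$, and that of $k_{j+1}$, are $O(e^{-(\chi-2\varepsilon)j})$.

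It follows that $a_{m+1}(s)/a_{m+1}(s_0)$ converges in $C^1$ to a positive function, and that $a_j\ge C^{-1}e^{-(\chi+\varepsilon)j}$ on the whole arc. Multiplying the steps, we get
$$D\varphi_t(\gamma(s))=k_{m+1}\,U(\beta)\,\Delta(a_{m+1})\,k_0^{-1},\qquad \beta=\sum_{j=0}^mb_j\Big(\frac{a_{m+1}}{a_{j+1}}\Big)^2 .$$
The preceding bounds give
$$|\beta'|\le C\sum_{j=0}^me^{-2\chi(m-j)+4\varepsilon m}\,e^{-(\chi-2\varepsilon)j}\le C(m+1)e^{-(\chi-6\varepsilon)m}\to0 .$$
We can therefore take
$$E_t=k_{m+1}U\big(\beta-\beta(s_0)\big),\qquad G_t=U(\beta(s_0))\,\Delta(a_{m+1}(s_0)),\qquad C_t=\Delta\Big(\frac{a_{m+1}}{a_{m+1}(s_0)}\Big)k_0^{-1}.$$
Here $G_te_1\to0$, which gives (b). The vector $C(s)^{-1}e_1$ is tangent to $\gamma$, so (c) is the curvature assumption.

(ii) By (P1), the derivative of any block of consecutive steps along the orbit of $x$ has norm at most $M=Ce^{(\chi+\varepsilon)m}$. The same holds for its inverse, since $\|g^{-1}\|=\|g\|$ in $\mathrm{SL}_2(\mathbb R)$. For small $\varepsilon$, the assumption gives $(m+1)M^3/n\to0$.

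Let $v$ range over a bounded set. Let $\delta_j$ be the difference, after $j$ steps, between the orbits of $x_n+g_n^{-1}v/n$ and of $x$, and let $l_j$ be its linear approximation. Then $|l_j|\le C_1M/n$, because the contribution of $v$ is the inverse of the remaining steps applied to $v/n$.

As long as $|\delta_i|\le2C_1M/n$ for $i<j$, Taylor's formula gives
$$|\delta_j-l_j|\le CM\sum_{i<j}|\delta_i|^2\le C(m+1)M^3/n^2=o(1/n).$$
By induction, this holds for all $j\le m+1$. Subtracting the case $v=0$ gives $\Psi_n(v)=v+o(1)$. ∎

**Lemma 5.3.** *If $\varphi$ is analytic near $\overline D$, then $W^s(x)$ has nonzero curvature at $x$ for almost every $x\in\mathcal P$.*

*Proof.* The curvature of a connected analytic curve either has isolated zeros or vanishes identically. By (P2), it is enough to show that the union $Z$ of the straight stable curves is a null set.

For $x\in Z$, let $\Sigma(x)$ be the image in $\mathbb R^2/\Gamma$ of the line containing $W^s(x)$. Set $\Sigma(x)=\emptyset$ elsewhere. Since $\Gamma$ has rank at most one, the translates of a line form a locally finite family. So $\Sigma(x)$ is closed, and is locally a single segment.

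The set $\Sigma(x)$ is determined by its distances to countably many points, and these are measurable functions that are constant on stable sets. By (P3), for almost every $x\in Z$ we have $y\in\Sigma(y)=\Sigma(x)$ for almost every $y$ with respect to the conditional measure on $W^u(x)$.

By (P2), these conditional measures have no atoms. Thus, for almost every $x\in Z$, such points $y$ accumulate at $x$ along $W^u(x)$. Then $W^u(x)$ is tangent to $W^s(x)$ at $x$. By (P1), this forces $|Z|=0$. ∎

### 5.3. The twist set

Let $\gamma$ be an invariant curve in $\mathcal T$. Choose a smooth field $N$ along $\gamma$ with $\det(\gamma',N)=1$. Since $\det D\varphi=1$,
$$D\varphi(\gamma(\vartheta))N(\vartheta)=N(\vartheta+\alpha)+\tau(\vartheta)\gamma'(\vartheta+\alpha)$$
for a smooth function $\tau$. Replacing $N$ by $N+f\gamma'$ adds $f(\vartheta)-f(\vartheta+\alpha)$ to $\tau$. As $\alpha$ is Diophantine, Fourier series give a smooth $f$ which makes $\tau$ constant.

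With $H=(\gamma',N)\in\mathrm{SL}_2(\mathbb R)$, we obtain
$$D\varphi_t(\gamma(\vartheta))=\widetilde H_t(\vartheta)\,U(m\tau)\,H(\vartheta)^{-1},\qquad \widetilde H_t(\vartheta)=D\varphi_r\big(\gamma(\vartheta+m\alpha)\big)H(\vartheta+m\alpha).\tag{5.1}$$
The derivatives are unbounded, so $\tau\ne0$. The family $\widetilde H_t$ is bounded and equicontinuous, and $He_1=\gamma'$. Hence (5.1) satisfies the assumptions of Lemma 5.1 on every compact arc of nonzero curvature.

**Lemma 5.4.** *Let $x=\gamma(\vartheta)$ and $\Phi_n=\varphi_{t}$, where $t=t_n\to\infty$ and $t_n^3=O(n)$. Write $\widetilde H_t(\vartheta)e_1=a\,k_ne_1$, with $a>0$ and $k_n$ a rotation, and set $q=\det(\gamma'(\vartheta),\gamma''(\vartheta))$. Then, locally uniformly,*
$$\Psi_n=k_nP_{\sigma_n}k_n^{-1}+o(1),\qquad \sigma_n=-\frac{q\,(m\tau a)^3}{2n}.$$

*Proof.* In the chart $h(\vartheta',I)=\gamma(\vartheta')+IN(\vartheta')$, the map $\varphi$ reads
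$$(\vartheta',I)\mapsto(\vartheta'+\alpha+\tau I,\ I)+O(I^2).$$
Put $S=m\tau$. For $I=O(1/n)$, the $m$-th iterate is therefore
$$(\vartheta',I)\mapsto(\vartheta'+m\alpha+SI,\ I)+O(t^2/n^2).\tag{5.2}$$

Write $x_n=x+H\eta/n$, with $\eta$ bounded, and $v=\widetilde H_t(v_1,v_2)$. By (5.1),
$$x_n+g_n^{-1}v/n=x+H\xi,\qquad n\xi=\eta+(v_1-Sv_2,\ v_2).$$
The coordinates $(\vartheta',I)$ of this point satisfy
$$(\vartheta'-\vartheta,\ I)=\xi-\tfrac12H^{-1}\big(\gamma''\xi_1^2+2N'\xi_1\xi_2\big)+O(|\xi|^3).$$
The second component of $H^{-1}\gamma''$ is $q$. Thus
$$n(\vartheta'-\vartheta)=\eta_1+v_1-Sv_2+O(t^2/n),\qquad nI=\eta_2+v_2-\frac{qS^2v_2^2}{2n}+O(t/n).$$

Apply (5.2), and subtract the result for $v=0$. After multiplication by $n$, the difference of the final coordinates is
$$\Big(v_1-\frac{qS^3v_2^2}{2n},\ v_2\Big)+O(t^2/n).$$
Both final points are within $O(t/n)$ of $(\vartheta+m\alpha,0)$, where $\varphi_r\circ h$ has derivative $\widetilde H_t$. Hence
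$$\Psi_n(v)=v-\frac{qS^3v_2^2}{2n}\,a\,k_ne_1+o(1).$$
Since $v_2=a\,(k_n^{-1}v)_2$, this is the assertion. ∎

### 5.4. Proof of Theorem 1.2

The function $D\varphi_t$ is $\Gamma$-periodic. An integral over $\Omega$ can therefore be written as an integral over $D/\Gamma$ with an integrable weight.

On $\mathcal P$, we disintegrate area along stable curves, using (P2). On $\mathcal T$, we use the ergodic decomposition. Irrational rotations are uniquely ergodic, so its components are the measures $d\vartheta$ on the invariant curves.

On almost every curve, the resulting measure is absolutely continuous and, by assumption, is carried by the open set where the curvature is nonzero. We exhaust this set by compact arcs and apply Lemma 5.1, using Lemma 5.2(i) or (5.1). Dominated convergence gives
$$\frac1{|\Omega|}\int_\Omega F\big(D\varphi_t(x)\mathbb Z^2\big)\,dx\to\int F\,d\mathfrak m\qquad(t\to\infty)\tag{5.3}$$
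for $F\in C_c(\mathcal L)$. Since $\mathfrak m$ is a probability measure, (5.3) extends to bounded continuous $F$. By (3.2), $\nu_t\to\nu_*$.

Under the stated conditions on $t_n$, Lemmas 5.2(ii) and 5.4 show that $\Psi_n\to\mathrm{id}$ for almost every $x\in\Omega$. Also $\|g_n^{-1}\|/n\to0$, by Lemma 5.2(ii) and (5.1). Lemma 3.1 and (5.3) give the joint limit.

The last assertion follows on $\mathcal P$ from Lemma 5.3. On $\mathcal T$, it follows from the disintegration above, since the curvature of an analytic closed curve that is not straight has finitely many zeros. ∎

## 6. The critical time scale

*Proof of Theorem 1.3.*

**Step 1.** We identify the limit.

The closed streamlines with $T'\ne0$ form countably many annuli, on each of which the frequency $1/T$ is a smooth transverse coordinate. In particular, almost all of them have a Diophantine frequency.

Let $\psi$ be the stream function, and parametrize an annulus by $h(\vartheta,\psi)=\varphi_{T(\psi)\vartheta}(x_0(\psi))$, where $x_0$ is a transversal. Then
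$$\varphi_t(h(\vartheta,\psi))=h\big(\vartheta+t/T(\psi),\psi\big),\qquad \partial_\vartheta h=T\mathbf u,\qquad |\det Dh|=T.$$
In the notation of Section 5.3, we can take $N=\partial_\psi h/\det Dh$. This gives
$$|\tau|=|T'|/T^3,\qquad |q|=|K(x)|\,T^3|\mathbf u(x)|^3,\qquad a=T|\mathbf u(\varphi_tx)|.$$
So $|\sigma_n|$ in Lemma 5.4 equals, up to a factor $1+o(1)$, the number $\sigma$ in the theorem with $y=\varphi_{t_n}(x)$. The rotation $k_n$ is determined by the direction of $\mathbf u(y)$.

By the Riemann–Lebesgue lemma in the variable $1/T$, the pair $(x,\ \varphi_tx\bmod\Gamma)$ converges in law to $(x,y)$. We now repeat the proof of (5.3), taking in Lemma 5.1 the weights $f_t(\vartheta)=f(\varphi_t(\gamma(\vartheta)))$ with $f$ continuous. These are equicontinuous on each streamline. It follows that
$$\big(x,\ \varphi_tx\bmod\Gamma,\ D\varphi_t(x)\mathbb Z^2\big)\to(x,y,\Lambda)\quad\text{in law},$$
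with $\Lambda$ independent of $(x,y)$ and of law $\mathfrak m$.

Lemma 3.1 now applies. Rotations affect neither $\mathfrak m$ nor the spectral law, and $P_{-\sigma}(\Lambda)=-P_\sigma(\Lambda)$. The limit is therefore $\nu[P_\sigma(\Lambda)]$.

**Step 2.** We bound the tail uniformly in $\sigma$.

Fix $\sigma$, and let $X=P_\sigma(\Lambda)$. Let $r_0$ be the distance from $0$ to the nearest other point of $X$, and let $R_0=\max_{z\in V_0}|z|$. The perimeter of the convex set $V_0$ is at most $2\pi R_0$, so
$$\deg0\le2\pi R_0/r_0 .$$
Since $P_\sigma$ preserves area, (L1) gives $\mathbb P(r_0<\varepsilon)\le\pi\varepsilon^2$.

If $R_0>R$, some open disc of radius $R$ with $0$ on its boundary contains no point of $X$. Thus $X$ misses $RQ$, where $Q$ belongs to a fixed finite family of axis-parallel squares not containing $0$. By (L4), $\mathbb P(R_0>R)\le C/R^2$. Taking $R$ and $1/\varepsilon$ of order $\sqrt\lambda$, we get
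$$\mathbb P(\deg0\ge\lambda)\le C/\lambda\qquad\text{uniformly in }\sigma.\tag{6.1}$$

**Step 3.** We improve the bound for fixed $\sigma\neq0$.

Let $Q$ have centre $(z_1,z_2)$ and side $4b$. For large $R$, the set $\Delta(R^{-1/2})P_\sigma^{-1}(RQ)$ contains the $2$-neighbourhood of the arc
$$\big\{(\sqrt R\,z_1,0)+R^{3/2}(-\sigma s^2,s):\ |s-z_2|\le b\big\}.$$
This parabolic arc has width at least $c_\sigma R^{3/2}$ in every direction.

A lattice is a union of parallel rows at distance $1/\ell$, with points spaced by $\ell\le2$ along each row. If $1/\ell<c_\sigma R^{3/2}$, one row crosses the arc, and the lattice meets the neighbourhood. By (L1) and the invariance of $\mathfrak m$,
$$\mathbb P(R_0>R)\le C_\sigma R^{-3}.$$
Taking $R$ of order $\lambda^{2/5}$ and $\varepsilon$ of order $\lambda^{-3/5}$ gives $\mathbb P(\deg0\ge\lambda)\le C_\sigma\lambda^{-6/5}$.

In the theorem, $\sigma\ne0$ almost surely. By (6.1) and dominated convergence, $\lambda\,\mathbb P(\deg0\ge\lambda)\to0$ for the mixture as well. By (2.1), its spectral law has tail $o(1/\lambda)$. By Proposition 2.3, it differs from $\nu_*$. ∎

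## 7. Applications

### 7.1. Water waves

By a *Stokes wave* we mean a two-dimensional periodic travelling wave of an incompressible irrotational fluid over a flat bottom. We assume that the surface is not flat, that the surface and the velocity are smooth up to the boundary, and that the horizontal velocity in the frame of the wave never vanishes. No restriction is placed on the amplitude.

**Corollary 7.1.** *Let $\Omega$ be any open subset of the fluid under a Stokes wave, with finite positive area and null boundary, and let the Cartesian grid on $\Omega$ move with the fluid. The eigenvalue distribution of $A_{n,t_n}$ tends to $\nu_*$ if $t_n\to\infty$ and $t_n^3/n\to0$. If $t_n^3/n\to c\in(0,\infty)$, it tends to the different law of Theorem 1.3.*

*Proof.* In the frame of the wave the flow is steady and regular, and all streamlines are closed modulo the period. The complex potential $w=\phi+i\psi$ maps the fluid conformally onto a strip, which we may take to be $0<\psi<\psi_0$, with the bottom at $\psi=0$.

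Let $z(w)$ be the inverse map. Its derivative is periodic and real on the bottom, so
$$z'(w)=\sum_{j\in\mathbb Z}c_je^{ijkw},\qquad c_{-j}=\overline{c_j},$$
for some $k>0$. Since the surface is not flat, some $c_j$ with $j\ge1$ is nonzero.

Particles satisfy $\dot\phi=|z'|^{-2}$. By Parseval's identity,
$$T(\psi)=\frac{2\pi}{k}\Big(c_0^2+2\sum_{j\ge1}|c_j|^2\cosh(2jk\psi)\Big),$$
and so $T'>0$ in the fluid.

A straight streamline would be horizontal, so $z'$ would be real on a line $\psi=\psi_1>0$. This forces $c_j=0$ for all $j\neq0$, which is excluded. The streamlines are analytic, so their curvature is nonzero almost everywhere. By Step 1 of Section 6, almost every point lies in $\mathcal T$. Theorems 1.2 and 1.3 apply. ∎

### 7.2. Two examples

**Example 7.2.** Let $\Omega$ be a bounded circular annulus centred at the origin, and let $\varphi_t$ rotate the circle of radius $\rho$ by the angle $t/\rho^2$. The streamlines are curved and $T'\ne0$, so Theorems 1.2 and 1.3 apply. The long-time spectral distribution of this vortex is thus the same as that of every Stokes wave.

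**Example 7.3.** Extend the preceding flow to $\Omega\times(0,1)\subset\mathbb R^3$ by leaving the third coordinate fixed. It satisfies condition (i) of Theorem 1.1.

The deformed Cartesian lattices have the form $\Lambda\times\mathbb Z$, with symbol $\kappa_\Lambda+2-2\cos\theta_3$. The limit of $\nu_t$ therefore has a tail of order $1/\lambda$. On the other hand, Lemma 2.2 and (L1) give $\nu_*(\lambda,\infty)=O(\lambda^{-3/2})$ for $d=3$. So the conclusion of Theorem 1.1 can fail for the particular lattice $\mathbb Z^3$.

## 8. Conclusions and open problems

For Lagrangian Voronoi–Delaunay discretizations, the GLT symbol at time $t$ is determined by the field of lattices $D\varphi_t(x)L$. Under the assumptions of Theorems 1.1 and 1.2, this field equidistributes, and the spectral distribution loses all memory of the flow and of the domain. The following questions remain open.

(a) For steady flows and $t\gg n^{1/3}$, we expect the nodes to look typically like a Poisson process. Even the limit of $P_\sigma(\Lambda)$ as $\sigma\to\infty$ is not determined here. It is close to Sinai's problem on lattice points in thin curved strips [18].

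(b) We have proved that the time restriction is sharp for steady sheared flows. We have not proved that the threshold $(\log n)/(3\chi)$ is sharp on the chaotic set.

(c) Theorem 1.2 says nothing about stretched points outside $\mathcal P\cup\mathcal T$. In dimension three, it would be useful to classify the flows for which the Cartesian grid is exceptional.

(d) Our results concern the Laplacian in the bulk of the fluid. For water waves, the next object to study is its Schur complement on the free surface, which discretizes the Dirichlet-to-Neumann operator.

## References

1. A. Adriani, A. J. A. Schiavoni-Piazza, *The ∗-algebra of unbounded GLT: construction and theoretical foundations*, arXiv:2602.23879.
2. A. Adriani, A. J. A. Schiavoni-Piazza, S. Serra-Capizzano, C. Tablino-Possio, *Revisiting the notion of approximating class of sequences for handling approximated PDEs on moving or unbounded domains*, Electron. Trans. Numer. Anal. 63 (2025).
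3. J. S. Athreya, G. A. Margulis, *Logarithm laws for unipotent flows, I*, J. Mod. Dyn. 3 (2009).
4. G. Barbarino, *A systematic approach to reduced GLT*, BIT 62 (2022).
5. L. Barreira, Ya. Pesin, *Nonuniform Hyperbolicity*, Cambridge University Press, 2007.
6. B. Beckermann, S. Serra-Capizzano, *On the asymptotic spectrum of finite element matrix sequences*, SIAM J. Numer. Anal. 45 (2007).
7. N. D. Elkies, C. T. McMullen, *Gaps in $\sqrt n$ mod 1 and ergodic theory*, Duke Math. J. 123 (2004).
8. A. Eskin, C. McMullen, *Mixing, counting, and equidistribution in Lie groups*, Duke Math. J. 71 (1993).
9. J. Fehrenbach, J.-M. Mirebeau, *Sparse non-negative stencils for anisotropic diffusion*, J. Math. Imaging Vision 49 (2014).
10. C. Garoni, S. Serra-Capizzano, *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vols. I–II, Springer, 2017–2018.
11. P.-A. Guihéneuf, *Degree of recurrence of generic diffeomorphisms*, Discrete Analysis (2019).
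12. R. Howe, C. C. Moore, *Asymptotic properties of unitary representations*, J. Funct. Anal. 32 (1979).
13. S. R. Idelsohn, E. Oñate, F. Del Pin, *The particle finite element method: a powerful tool to solve incompressible flows with free-surfaces and breaking waves*, Int. J. Numer. Methods Eng. 61 (2004).
14. F. Ledrappier, L.-S. Young, *The metric entropy of diffeomorphisms, I*, Ann. of Math. 122 (1985).
15. J. Marklof, A. Strömbergsson, *The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems*, Ann. of Math. 172 (2010).
16. D. Ruelle, *Ergodic theory of differentiable dynamical systems*, Publ. Math. IHÉS 50 (1979).
17. C. L. Siegel, *A mean value theorem in geometry of numbers*, Ann. of Math. 46 (1945).
18. Ya. G. Sinai, *Poisson distribution in a geometric problem*, Adv. Soviet Math. 3 (1991).
19. V. Springel, *E pur si muove: Galilean-invariant cosmological hydrodynamical simulations on a moving mesh*, Mon. Not. R. Astron. Soc. 401 (2010), arXiv:0901.4107.
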